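# A short proof that the lifted Miller–Tucker–Zemlin constraints define facets

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof that the Desrochers–Laporte constraints define facets of the Miller–Tucker–Zemlin polytope on $n\geqslant 6$ vertices. The same argument shows that the dimension published for this polytope is wrong for $n\geqslant 5$, the correct value being $n^2-2n-1$.

traveling salesman problem * subtour elimination constraints * dimension * facets

## 1. Introduction

Take the complete directed graph on $\{1,\ldots,n\}$, with $n\geqslant 3$. Call vertex 1 the *depot* and put $N=\{2,\ldots,n\}$. The Miller, Tucker and Zemlin (MTZ) model [10] of the *asymmetric traveling salesman problem* has a variable $x_{ij}$ for each arc and a variable $u_i$ for each vertex of $N$. As strengthened by Desrochers and Laporte [3], its constraints are

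$$\sum_{j\neq i}x_{ij}=\sum_{j\neq i}x_{ji}=1\quad(i=1,\ldots,n),\tag{1}$$

$$x_{ij}\in\{0,1\}\quad(i,j=1,\ldots,n;\ i\neq j),\tag{2}$$

$$1\leqslant u_i\leqslant n-1\quad(i\in N),\tag{3}$$

$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\leqslant n-2\quad(i,j\in N;\ i\neq j).\tag{4}$$

Let $P_{\mathrm M}^n$ be the convex hull of the solutions $(x,u)$, and let $P_{\mathrm A}^n$ be its projection on the $x$ variables. The main theorem of [3], Proposition 2, asserts that

(i) $P_{\mathrm M}^n$ has dimension $n^2-3n+1$ for $n\geqslant3$;

(ii) each constraint (4) defines a facet of $P_{\mathrm M}^n$ for $n\geqslant6$.

Both assertions are deduced there from a theorem of Grötschel and Padberg [4] on $P_{\mathrm A}^n$, through a lemma stating that deleting $u$ preserves affine independence. That lemma is false, and **assertion (i) is false for every $n\geqslant5$**. The stated number is the dimension of $P_{\mathrm A}^n$. Assertion (ii) is true, but needs a new proof.

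The vehicle routing extensions in [3] were corrected by Kara, Laporte and Bektaş [8] and by Yuan et al. [13]. I know of no earlier correction of (i) and no other proof of (ii). Bektaş and Gouveia [2] and Angulo and Morán [1] relate MTZ-type constraints to convex hulls involving a single pair of vertices, which are different polytopes. Closer to the present setting is the polytope of the *target visitation problem*, studied by Hildenbrandt and Reinelt [6,7] and by Mallach [9], which has a precedence variable for each pair of vertices. Since $P_{\mathrm M}^n$ is an affine image of that polytope, its equations offer another route to the correct dimension.

The proof below compares each tour with the tour obtained by advancing the depot one place. This gives a three-term identity from which both the dimension and the facet property follow, without induction and without any result on $P_{\mathrm A}^n$. The tools have classical sources. Determining all equations of a face is the usual indirect method [11]. Deleting the depot to work with Hamiltonian paths follows Queyranne and Wang [12]. Inserting one vertex at every place of a tour on the others occurs in dimension proofs for traveling salesman polytopes [5].

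Section 2 contains the whole proof of (ii) and of the corrected form of (i). Section 3 settles the remaining small values of $n$, recovers the results of [4] used in [3], and gives a counter-example to the faulty lemma.

## 2. Determining the dimension and proving the facet property

We first identify the solutions.

**Lemma 1.** *The solutions of* (1)–(4) *correspond to the orderings of $N$: $x$ is the tour that leaves the depot and visits $N$ in the given order, and $u_k$ is the position of $k$. Constraint* (4) *for $(i,j)$ is tight exactly when $i$ and $j$ are adjacent in the ordering, or $j$ is first and $i$ is last.*

**Proof.** In a solution, $x$ is a union of disjoint circuits. By (4), $u$ increases by at least 1 along each of their arcs within $N$. Every circuit therefore meets the depot, so $x$ is a tour, and (3) forces the successive values of $u$ to be $1,\ldots,n-1$.

Conversely, an ordering satisfies (1)–(3). If $i$ and $j$ are adjacent, the left-hand side of (4) is $-1+(n-1)$ or $1+(n-3)$. Otherwise it is $u_i-u_j$, which is at most $n-2$, with equality exactly when $j$ is first and $i$ is last. □

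By (1), the variables $x_{1k}$ and $x_{k1}$ are affine functions of the others. We delete them and regard $P_{\mathrm M}^n$ as a polytope in a space of dimension $(n-1)^2$. The dimension of a nonempty face is then $(n-1)^2$ minus the dimension of the space of linear forms

$$f=\sum_{k,l\in N,\ k\neq l}a_{kl}x_{kl}+\sum_{k\in N}b_ku_k$$

that are constant on it. Call $f$ *trivial* if all the $a_{kl}$ are equal and all the $b_k$ are equal. The trivial forms make up a space of dimension 2 and are constant on $P_{\mathrm M}^n$. After adding one of them to $f$, we may and do assume that $\sum_k b_k=0$.

Let $k,l,p\in N$ be distinct. *Rotate* an ordering $(l,p,\ldots,k)$ into $(p,\ldots,k,l)$. Arc $(k,l)$ replaces arc $(l,p)$, the position of $l$ rises by $n-2$, and every other position falls by 1. Hence $f$ changes by $a_{kl}-a_{lp}+(n-1)b_l$. If $f$ has the same value at both orderings, then

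$$a_{lp}=a_{kl}+(n-1)b_l.\tag{5}$$

**Lemma 2.** *Let $R\subset N$ with $|R|\geqslant3$, and let $h\in N\setminus R$. Suppose that* (5) *holds for all triples $(k,l,p)$ of distinct vertices of $R\cup\{h\}$ with $l\in R$. Then all arcs within $R\cup\{h\}$ have the same coefficient, and $b_l=0$ for $l\in R$.*

**Proof.** Given distinct $l,p\in R$, choose a third vertex $k\in R$. Compare (5) for $(k,l,p)$ and $(k,l,h)$, and then for $(l,p,k)$ and $(h,p,k)$. This gives

$$a_{lh}=a_{lp}=a_{hp}.$$

Any two vertices $l,l'$ of $R$ leave a third vertex $p\in R$, so $a_{lh}=a_{hp}=a_{l'h}$. The displayed value is thus the same for all $l$ and $p$, and (5) yields $b_l=0$. □

**Proposition 1.** (i) *For $n\geqslant5$, $\dim P_{\mathrm M}^n=n^2-2n-1$.*

(ii) *For $n\geqslant6$, every constraint* (4) *defines a facet of $P_{\mathrm M}^n$.*

**Proof.** (i) If $f$ is constant on $P_{\mathrm M}^n$, then (5) holds for all triples of distinct vertices of $N$. Apply Lemma 2 with any $h\in N$ and $R=N\setminus\{h\}$. All the $a_{kl}$ are equal and $b$ vanishes on $R$, hence also at $h$. So $f$ is trivial, and the dimension is $(n-1)^2-2$.

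(ii) Let $F$ be the face defined by (4) for $(i,j)$, and let $f$ be constant on $F$. Put $R=N\setminus\{i,j\}$, so that $|R|\geqslant3$.

Write $\{i,j\}=\{h,h'\}$, and take any ordering $(l,p,\ldots,k)$ of $R\cup\{h\}$ with $l\in R$. Insert $h'$ just after $h$ if $h=p$, and just before $h$ otherwise. The result is still of the form $(l,p,\ldots,k)$. Vertices $i$ and $j$ are adjacent both in it and in its rotation, so both orderings lie in $F$ and (5) holds.

Lemma 2 therefore applies with $h=i$ and with $h=j$. It shows that $b$ vanishes on $R$, whence $b_j=-b_i$. It also shows that every arc other than $(i,j)$ and $(j,i)$ has the coefficient common to the arcs within $R$. Subtracting a trivial form leaves

$$f=b_i(u_i-u_j)+a_{ij}x_{ij}+a_{ji}x_{ji}.\tag{6}$$

Evaluating (6) at the tight orderings $(i,j,\ldots)$, $(j,i,\ldots)$ and $(j,\ldots,i)$ gives

$$-b_i+a_{ij}=b_i+a_{ji}=(n-2)b_i.$$

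Thus $a_{ij}=(n-1)b_i$ and $a_{ji}=(n-3)b_i$, so $f$ is $b_i$ times the left-hand side of (4). The forms constant on $F$ therefore span a space of dimension at most 3, and $\dim F\geqslant\dim P_{\mathrm M}^n-1$. Finally, $F\neq P_{\mathrm M}^n$, since an ordering $(i,k,j,\ldots)$ is not tight. □

## 3. Completing the comparison with the published statement

### 3.1. Small values of $n$

The thresholds in Proposition 1 cannot be lowered.

**Proposition 2.** (i) *For $n=3$ and $n=4$, both $P_{\mathrm M}^n$ and $P_{\mathrm A}^n$ have dimension $n^2-3n+1$.*

(ii) *Constraints* (4) *define facets of $P_{\mathrm M}^n$ for $n=4$, but not for $n=3$ or $n=5$.*

**Proof.** *Case 1.* $n=3$. There are two orderings and both are tight. The two polytopes are segments, and (4) holds as an equation.

*Case 2.* $n=4$. The six arcs within $N$ form two directed triangles, and each ordering uses two arcs of one triangle. As $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ are linearly independent, so are the six vectors $x$. Both polytopes are simplices of dimension 5. Only the ordering $(i,k,j)$ fails to be tight, so (4) defines a facet.

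*Case 3.* $n=5$. The dimension is 14, and there are 14 tight orderings: twelve with $i$ and $j$ adjacent, and two of the form $(j,\ldots,i)$. It suffices to show that they are affinely dependent.

Write $N=\{i,j,k,l\}$. Exchange $i$ and $j$ in each of

$$(i,j,k,l),\qquad(k,i,j,l),\qquad(k,l,i,j),$$

and add the three resulting changes in $(x,u)$. Each change is the sum of a fixed vector, a vector depending only on the predecessor of the pair in the tour, and a vector depending only on its successor. The predecessor runs once through $1,k,l$, and so does the successor. The same total is therefore obtained with $k$ and $l$ interchanged. Equating the two totals gives an affine dependence among twelve distinct tight solutions. □

### 3.2. The projection on the arc variables

Setting $b=0$ in Section 2 proves the two results of Grötschel and Padberg [4] that were quoted in [3].

**Proposition 3.** *For $n\geqslant3$, $\dim P_{\mathrm A}^n=n^2-3n+1$. For $n\geqslant6$, each constraint $x_{ij}+x_{ji}\leqslant1$ defines a facet of $P_{\mathrm A}^n$.*

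**Proof.** For $n\geqslant5$, the proof of Proposition 1(i) shows that the forms in $x$ constant on $P_{\mathrm A}^n$ are the multiples of $\sum_{k,l\in N,\,k\neq l}x_{kl}$. The dimension is therefore $(n-1)(n-2)-1$. Proposition 2 covers $n=3$ and $n=4$.

For the second claim, relabel the vertices so that $i,j\in N$. The derivation of (6) used only orderings in which $i$ and $j$ are adjacent. Hence a form in $x$ that is constant on the proper face $x_{ij}+x_{ji}=1$ equals $a_{ij}x_{ij}+a_{ji}x_{ji}$, up to a trivial form. The orderings $(i,j,\ldots)$ and $(j,i,\ldots)$ then give $a_{ij}=a_{ji}$. □

### 3.3. A counter-example to the transfer lemma

Lemma 2 of [3] claims that solutions $(x,u)$ are affinely independent if and only if their $x$ parts are. Its proof combines inequalities using the coefficients of an affine combination, which may be negative. For $n=5$, consider the following three orderings and, below them, their rotations:

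$$\begin{array}{ccc}(3,4,5,2)&(4,2,5,3)&(2,3,5,4)\\(4,5,2,3)&(2,5,3,4)&(3,5,4,2)\end{array}$$

The two rows have the same sum of $x$ vectors, so these six vectors are affinely dependent. This is their only linear dependence up to a factor, as one sees from the coordinates $x_{45}$, $x_{34}$, $x_{25}$, $x_{42}$ and $x_{35}$. However, $u_5=3$ throughout the first row and $u_5=2$ throughout the second. The six points $(x,u)$ are therefore affinely independent.
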